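# Exact Importance Weights Overfit and Dithered Ones Do Not: The Plug-in Algorithm for Cross-Learning Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual bandits with cross learning, a model for online bidding and sleeping bandits, playing an arm reveals its loss under every context. Suppose that losses are adversarial and contexts are i.i.d. from an unknown distribution. The obvious algorithm computes its importance weights from the empirical distribution of the contexts seen so far. Schneider and Zimmert (2023) and Huang and Huang (2024) set this plug-in algorithm aside because its policy depends on that same sample, but they do not decide whether it fails.

We show that it does. With four arms and the usual tuning, an *oblivious* adversary forces regret $\widetilde\Omega(T)$ with high probability, and no tuning gives a high-probability bound of $\widetilde O(\sqrt T)$. We also show that the failure depends on the weights being exact. If each weight is multiplied by independent noise of relative size $\sigma$, the expected regret is $O(K\sqrt T\log T/\sigma)$ for any number of contexts. Noise of relative size $1/\log T$ therefore turns nearly linear regret into $\widetilde O(\sqrt T)$.

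## 1 Introduction

A contextual bandit learner sees a context, plays one of $K$ arms, and pays the loss of that arm. Under cross learning (Balseiro et al., 2019), it also learns what the arm would have cost in every other context. For example, a bidder who learns whether a bid won can evaluate that bid under every private value.

For adversarial losses and i.i.d. contexts from a known distribution $\nu$, one copy of EXP3 per context gives regret $\widetilde O(\sqrt{KT})$. This algorithm uses $\nu$ only to compute the overall probability of playing each arm, called its *importance*. For unknown $\nu$, Schneider and Zimmert (2023) obtain the same rate using epochs, delayed snapshots, rejection sampling and sample splitting. Huang and Huang (2024) prove that this rate holds with high probability.

Both papers first consider replacing $\nu$ by the empirical distribution. They reject the idea because the current policy depends on past contexts, so standard concentration inequalities do not apply. That is an obstacle to one proof, and it leaves a question.

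> Can an adversary who never sees the contexts make the plug-in algorithm overfit them?

The answer is yes.

**Theorem 1 (Informal).** *With four arms and the usual tuning, the plug-in algorithm has regret $\widetilde\Omega(T)$ with high probability against some oblivious adversary.*

The hard instance has at most $\sqrt T$ contexts. A learner that ignored cross learning altogether would have expected regret $O(T^{3/4})$ on it. However, a very small perturbation defeats every such attack.

**Theorem 2 (Informal).** *If each importance weight is multiplied by independent noise of relative size $\sigma$, the plug-in algorithm has expected regret $O(K\sqrt T\log T/\sigma)$, whatever the number of contexts.*

For fixed $K$ and $1/\sigma=\operatorname{polylog}T$, both rates are tight up to logarithmic factors. Section 4 gives the formal statements.

### 1.1 Technical Overview

**The lower bound.** The adversary cannot inspect the sample, so it makes the learner do so. Sampling errors slightly change the *size* of each update. Ordinarily this change is lost in the fluctuation of the *number* of updates. But if two arms are pulled equally often in a time window, that fluctuation cancels exactly. The difference of their estimated losses is then an amplified copy of the difference of their empirical importances.

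Through cross learning, the adversary can write this difference into the policies of chosen contexts. Other contexts detect which windows had equal counts and disable the remaining copies. Repeating these steps gives an amplifier with polynomial gain that needs only polylogarithmically many pulls of the two arms.

Using the amplifier, the adversary moves many undersampled contexts onto one arm. The learner then overestimates the loss of that arm in every context. The adversary finishes by making it the best arm for the most common context.

**The upper bound.** A stored context influences later policies through the action played when it arrived and through later weights. Once the weights are noisy, a leave-one-out argument shows that together they leak only $O(K\log T/\sigma^2)$ nats.

The actions can leak $\Omega(T)$ nats, so a bound on total information is not enough. We absorb the actions into the reference measure, which becomes a product of one-step posteriors. The average of these posteriors is a normalized martingale, and its expected $\chi^2$-divergence from $\nu$ after $t$ rounds is at most $K/t$.

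### 1.2 Related Works

Balseiro et al. (2019) introduced cross learning and obtained $\widetilde O(K^{1/3}T^{2/3})$ regret for unknown $\nu$. The closest discussion of our question is Section 2.1 of Schneider and Zimmert (2023). They observe that straightforward analyses of the plug-in estimator lead to a $T^{2/3}$ rate or to polynomial dependence on the number of contexts. Huang and Huang (2024, 2025) raise the same dependence problem. To our knowledge, no earlier work shows that this dependence causes large regret, or that noisy weights remove it. In adversarial linear contextual bandits, Liu et al. (2023) do reuse past contexts, with the help of finite-dimensional structure that is absent here.

Our tools come largely from adaptive data analysis. Noise is known to protect a reused sample (Dwork et al., 2015), and information bounds control selection bias (Russo and Zou, 2016). Our leave-one-out step adapts the stability argument of Feldman and Steinke (2018).

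Collecting items by the sign of their sampling error resembles the boosting attack of Blum and Hardt (2015). Their attacker sees the answers to its queries, whereas ours sees nothing. Mironov (2012) showed, by a different mechanism, that low-order digits can defeat privacy protections. Differential amplification and offset cancellation are classical ideas from analog circuit design.

## 2 Problem Statement

There are $T$ rounds, $K$ arms and a finite set $[C]$ of contexts. Before play, the adversary fixes a distribution $\nu$ on $[C]$ and all losses $\ell_{t,c}(a)\in[0,1]$. It knows the algorithm and its parameters.

In round $t$ the learner sees a fresh context $c_t\sim\nu$ and plays $a_t$. It pays $\ell_{t,c_t}(a_t)$ and observes $\ell_{t,c}(a_t)$ for all $c$. Its regret against a policy $\pi:[C]\to[K]$ is
$$\operatorname{Reg}(\pi)=\sum_{t=1}^T\big(\ell_{t,c_t}(a_t)-\ell_{t,c_t}(\pi_{c_t})\big).$$

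We identify $\pi_c$ with a vertex of the simplex. We write $\iota=\log(eT)$, and $\widehat\nu_t$ denotes the empirical distribution of $c_1,\dots,c_t$.

## 3 The Plug-in Algorithm

### 3.1 Intuition behind the Plug-in Algorithm

Let $p_{t,c}$ be the distribution the learner would use in round $t$ under context $c$. The true and empirical importances of arm $a$ are
$$f_t(a)=\sum_c\nu(c)\,p_{t,c}(a),\qquad \widehat f_t(a)=\frac1t\sum_{i=1}^tp_{t,c_i}(a).$$

Dividing an observed loss by $f_t(a)$ gives an unbiased estimate. The plug-in algorithm divides by $\widehat f_t(a)+\gamma$ instead, where $\gamma\ge0$ is the implicit exploration parameter of Neu (2015). For constant $K$, the usual choices of $\gamma$ and of the learning rate $\eta$ are $\widetilde\Theta(T^{-1/2})$.

### 3.2 A Formal Description of the Plug-in Algorithm

**Algorithm 1.** The inputs are $\eta>0$, $\gamma\ge0$, a noise level $\sigma\in[0,1]$ and an integer warm-up length $m\ge0$. For $t=1,\dots,T$:

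1. Set $p_{t,c}(a)\propto\exp\big(-\eta\sum_{s<t}\widehat\ell_{s,c}(a)\big)$ for every $c$.
2. Observe $c_t$ and play $a_t\sim p_{t,c_t}$.
3. Draw $\xi_t$ independently, with $\log\xi_t\sim\mathcal N(-\sigma^2/2,\sigma^2)$.
4. Set $w_t=0$ if $t\le m$, and $w_t=\xi_t/(\widehat f_t(a_t)+\gamma)$ otherwise.
5. Set $\widehat\ell_{t,c}(a)=w_t\,\ell_{t,c}(a)\,\mathbf 1\{a_t=a\}$.

The algorithm is *exact* if $\sigma=0$ and *dithered* if $\sigma>0$. The version described by Huang and Huang (2024) has $\sigma=\gamma=m=0$.

## 4 Main Results and Analysis

**Theorem 1 (Formal).** *Let $T$ exceed an absolute constant, and let $A\ge\iota^3$ be an integer. Run Algorithm 1 with $K=4$, $\sigma=0$, $m\le T/2$ and*
$$\frac{A^{110}}T\le\gamma\le(A^{110}T)^{-1/3},\qquad \eta\ge\frac\gamma A.$$
*There are an oblivious instance with $C\le\sqrt T$ and a constant policy $\pi$ such that, with probability at least $1-1/T$,*
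$$\operatorname{Reg}(\pi)\ge A^{-53}\min\{T,\gamma^{-2}\}.$$

The statement is asymptotic, and we have not tried to reduce the exponents of $A$. The remaining tunings fail for simpler reasons.

**Corollary 1.** *Let $K=4$, $\sigma=0$, $m\le T/2$, and let $T$ be large. For every $\eta>0$ and $\gamma\ge0$ there are an oblivious instance and a policy $\pi$ such that, with probability at least an absolute constant, $\operatorname{Reg}(\pi)$ is*

- *$\widetilde\Omega(T)$ if $\gamma=\widetilde O(T^{-1/2})$ and $\eta=\widetilde\Omega(T^{-1/2})$;*
- *$\widetilde\Omega(T^{2/3})$ if $\eta\ge\gamma$;*
- *$\Omega(T^{0.501})$ in all cases.*

**Theorem 2 (Formal).** *Let $\sigma\in(0,1]$, $0<\eta\le2\gamma$ and $m\ge32/(\sigma^2\gamma)$. For every oblivious instance and every policy $\pi$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}(\pi)\le m+\frac{\log K}\eta+9\gamma KT+\frac{900K\iota^2}{\sigma^2\gamma}.$$
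*With $\eta=\gamma=\iota/(\sigma\sqrt T)$ and the smallest admissible $m$, this is $O(K\sqrt T\,\iota/\sigma)$.*

For a direct comparison, fix $K=4$, $\eta=\gamma=T^{-1/2}$ and $m=\lceil32\iota^2\sqrt T\rceil$. The worst-case expected regret is $\widetilde\Theta(T)$ at $\sigma=0$, and it is $O(\iota^4\sqrt T)$ at $\sigma=1/\iota$.

We outline the proofs here and give them in full in the appendices.

### 4.1 Regret Decomposition

The expected regret after the warm-up is the expectation of
$$\underbrace{\sum_{t>m}\mathbb E_{c\sim\nu}\langle p_{t,c}-\pi_c,\widehat\ell_{t,c}\rangle}_{\mathbf{ftrl}}+\underbrace{\sum_{t>m}\mathbb E_{c\sim\nu}\langle p_{t,c},\ell_{t,c}-\widehat\ell_{t,c}\rangle}_{\mathbf{bias}_1}+\underbrace{\sum_{t>m}\mathbb E_{c\sim\nu}\langle\pi_c,\widehat\ell_{t,c}-\ell_{t,c}\rangle}_{\mathbf{bias}_2}.$$

### 4.2 Identifying the Vulnerable Term

The term $\mathbf{bias}_2$ depends on the *relative* error in the importance of the comparator's arm, even if that arm is rarely played.

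Take $\gamma=T^{-1/2}$ and ignore logarithmic factors. Consider about $\sqrt T$ contexts, each with probability about $1/T$. If the undersampled ones all play one arm, the deficit in its empirical importance can exceed $\gamma$. Its relative error is then $\widetilde\Omega(1)$.

The difficulty is to sort these contexts in time. Only about $\sqrt T$ rounds are available for each, and the context typically never arrives during them. Appendix B shows how to read its past frequency from the weights.

### 4.3 Concentration under Dithering

Let $\widetilde f_t=\frac1{t-1}\sum_{i<t}p_{t,c_i}$, and define the squared Hellinger error
$$D_t=\sum_a\Big(\sqrt{\widetilde f_t(a)}-\sqrt{f_t(a)}\Big)^2.$$

**Lemma 1.** *If $\sigma\in(0,1]$ and $m\ge32/(\sigma^2\gamma)$, then for $m<t\le T$,*
$$\mathbb ED_t\le\frac{36K\iota}{\sigma^2(t-1)}.$$

Even a policy fixed in advance can have error of order $K/t$ when $t\ge K$. Reusing the entire sample thus costs at most a factor $O(\iota/\sigma^2)$ in the worst case. Each term of the decomposition is bounded by its usual value plus $O(\sum_t\mathbb ED_t/\gamma)$, which gives Theorem 2.

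## 5 Conclusions

The dependence that motivates epochs in cross learning can cause nearly linear regret, even against an oblivious adversary. Slightly noisy weights restore the $\sqrt T$ rate with no sample splitting. Our bound for the dithered algorithm holds in expectation and is a factor $\sqrt K$ above the minimax rate, up to logarithms. Its exact dependence on $K$ and its tail behavior remain open.

## A Useful Lemmas

**Lemma 2 (Freedman, 1975).** *Consider martingale differences bounded by $c$ in absolute value, with total conditional variance at most $v$. Except with probability $e^{-\Omega(\iota^2)}$, all partial sums are $O(\iota\sqrt v+\iota^2c)$ in absolute value.*

**Lemma 3 (Boucheron et al., 2013, Chapter 4).** *Let $P$ and $Q$ be laws of $(c_1,\dots,c_j)$ on a finite set.*

*(a) If $Q=\bigotimes_iQ_i$, then $\mathrm{KL}(P\|Q)\le\sum_i\mathbb E_P\,\mathrm{KL}\big(P(c_i\in\cdot\mid c_{-i})\,\|\,Q_i\big)$.*

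*(b) For every function $g$, $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$.*

The next lemma is the method of types.

**Lemma 4.** *Let $X_1,\dots,X_j$ be independent random probability vectors on $[K]$ with positive entries. Let $\bar X$ be their average and $g=\mathbb E\bar X$. Then $\mathbb E\,e^{j\,\mathrm{KL}(\bar X\|g)}\le(j+1)^K$.*

*Proof.* Draw $b_i\sim X_i$ independently, and let $\widehat g$ be the empirical distribution of the $b_i$. By Jensen's inequality, it suffices to prove the bound with $\widehat g$ in place of $\bar X$. For each possible value $h$ of $\widehat g$, independence and the AM–GM inequality give
$$\Pr(\widehat g=h)\,e^{j\,\mathrm{KL}(h\|g)}\le\prod_i\mathbb E\frac{h(b_i)}{g(b_i)}\le1.$$
There are at most $(j+1)^K$ such values. ∎

## B Detailed Proof of Theorem 1

### B.1 The Instance

Put $n=\gamma T$ and $B=\max\{1,\gamma^2T\}$. The assumptions give $n\ge A^{110}B^2$, and hence $\gamma\le B/n\le A^{-110}/B$. Define
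$$N=A^3,\quad r=A^6,\quad W=A^{42},\quad y=A^{96}B^2,\quad k=\Big\lfloor\frac n{A^{47}B}\Big\rfloor,\quad T_1=\Big\lfloor\frac T{A^3}\Big\rfloor.$$

The arms are $\mathsf O$ (parking), $\mathsf L$ (left), $\mathsf R$ (right) and $\mathsf G$ (gate). The comparator is $\pi\equiv\mathsf L$. The contexts are as follows.

| Type | Number | Probability of each |
|---|---|---|
| main keeper | $1$ | $2\gamma$ |
| gate keeper | $1$ | $\gamma/9$ |
| components | $(k+A^8)A^7$ | $2\gamma$ |
| targets $v_i,v_i'$ for $i\le k$ | $2k$ | $y/T$ |
| heavy context $c^\star$ | $1$ | the remainder |

We have $\nu(c^\star)=1-O(A^{-40})$, $C\le n/B\le\sqrt T$ and $y/n\le A^{-14}$. Losses are zero unless specified below. In particular, they are zero through round $t_0=T-2T_1\ge m$.

Throughout this appendix, $x\pm e$ denotes a number within $e$ of $x$. For each probabilistic claim, the probability that its hypotheses hold and its conclusion fails is $e^{-\Omega(\iota^2)}$. There are polynomially many claims, so a union bound covers them all. We omit errors of size $T^{O(1)}e^{-A}$, which are smaller than every power of $1/T$.

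For a target $v$, let $z_t(v)=T(\widehat\nu_t(v)-\nu(v))/\sqrt y$ and $z=z_T$. Call pair $i$ *ambiguous* if $|z(v_i)-z(v_i')|\le1/100$.

**Lemma 5.** *The following hold for all $t\in[t_0,T]$.*

*(a) $|\widehat\nu_t(c)-\nu(c)|\le\iota\sqrt{\nu(c)/T}$ for every context $c$.*

*(b) $|z_t(v)-z(v)|\le1/A$ for every target $v$.*

*(c) Every context other than $c^\star$ arrives at most $3N$ times in any $N\lceil1/\gamma\rceil$ consecutive rounds.*

*(d) $\sum_i\big(z(v_i)\mathbf 1\{z(v_i)<z(v_i')\}+|z(v_i)|\mathbf 1\{i\text{ is ambiguous}\}\big)\le-k/4$.*

*Proof.* Parts (a) and (c) are Chernoff bounds. Applying Lemma 2 to the last $2T_1$ rounds gives $|z_t(v)-z(v)|=O(\iota A^{-3/2})$, which proves (b).

For (d), first replace the counts at time $T$ by independent Poisson variables with the same means. The summands become i.i.d. and uniformly subexponential. By the central limit theorem and uniform integrability, their mean is at most $-1/(2\sqrt\pi)+0.01+o(1)<-0.27$. Bernstein's inequality bounds the failure probability by $e^{-\Omega(k)}$. Conditioning the total count to equal $T$ restores the true law and multiplies this probability by $O(\sqrt T)$. ∎

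### B.2 Controlling the Policy

A *tick* is $\lceil1/\gamma\rceil$ rounds. The true and empirical *loads* of arm $a$ are $u_t(a)=f_t(a)/\gamma$ and $\widehat u_t(a)=\widehat f_t(a)/\gamma$.

The *score* $X(c,a)$ is $A\eta$ times the cumulative estimated loss, so that $p_c(a)\propto e^{-X(c,a)/A}$. The *imbalance* of $c$ is $X(c,\mathsf L)-X(c,\mathsf R)$.

To *charge* $c$ on arm $a$ during an interval $I$, at level $\lambda\in[0,1]$, is to set that loss to $\lambda\gamma/(A\eta)\le1$. The default level is $1$. Charging adds exactly $\lambda V_a(I)$ to the score, where
$$V_a(I)=\sum_{t\in I}\frac{\mathbf 1\{a_t=a\}}{\widehat u_t(a)+1}.$$

**Lemma 6.** *Let $\psi(u)=u/(u+1)$. Let $I\subset(t_0,T]$ be an interval of $\tau\ge A$ ticks, and let $\bar\psi$ be the average of $\psi(u_t(a))$ over $I$. Then*
$$V_a(I)=\tau\bar\psi\pm O(\iota\sqrt\tau+\tau A^{-47}).$$
*If $u_t(a)\ge1/(8\gamma)$ throughout $I$, then $\iota\sqrt\tau$ can be replaced by $\iota\sqrt{\gamma\tau}$.*

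*Proof.* Every context has probability at least $y/T$. Lemma 5(a) therefore gives $\widehat u_t(a)=(1\pm A^{-47})u_t(a)$. Apply Lemma 2 to $\sum_t\mathbf 1\{a_t=a\}/(u_t(a)+1)$. Its terms have conditional mean $\gamma\psi(u_t(a))$, size at most $1/(u_t(a)+1)$, and conditional variance at most $\gamma/(u_t(a)+1)$. ∎

A context *sits on* a set $S$ of arms if every score outside $S$ exceeds its smallest score by at least $A^2$. It then plays each arm outside $S$ with probability at most $e^{-A}$. A context sitting on $\{\mathsf O\}$ is *parked*. Charging it on other arms keeps it parked.

**Initialization.** For $2A^2$ ticks, charge

- the main keeper on $\mathsf O,\mathsf G$;
- the gate keeper on $\mathsf O,\mathsf L,\mathsf R$;
- all components and targets on $\mathsf L,\mathsf R,\mathsf G$.

During this time $c^\star$ plays uniformly, so every load is at least $1/(8\gamma)$. By Lemma 6, each charged score becomes $2A^2\pm O(A^{-45})$. All components and targets are now parked.

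Call a component *fresh* until it is assigned a role below. Fresh components always receive identical charges, so they share one imbalance $x_0$, the *offset*. Initially $|x_0|\le A^{-40}$. Their nonzero scores will remain within $1$ of $2A^2$ (see B.5).

The keepers are never charged again. The main keeper gives load $1$ to each of $\mathsf L$ and $\mathsf R$, and plays these two arms with *exactly* equal probabilities. The gate keeper gives load $1/9$ to $\mathsf G$. Until B.6, $c^\star$ is not charged on $\mathsf O$, so that arm has load at least $1/(8\gamma)$. Hence Lemma 6 gives $\tau/11\le V_a(I)\le1.01\tau$ for every arm.

**Sending a context.** Suppose the scores of $c$ are bounded by a known $M\ge A^2$. Charge $c$ on all arms outside $S$ for $22M$ ticks. Afterwards $c$ sits on $S$, its scores on $S$ are unchanged, and all its scores are at most $24M$. We call this *sending* $c$ to $S$. Several contexts can be sent at once, and none will be sent more than three times.

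We finish the initialization by sending $c^\star$ to $\{\mathsf O\}$.

### B.3 Copying an Imbalance

A component is *live* if its $\mathsf G$-score exceeds both its $\mathsf L$- and $\mathsf R$-scores by at least $A^2$. It is *dead* if its $\mathsf G$-score is at least $A^2$ below both.

A *bank* is a set of $r$ components with scores $O(N)$, each live or dead, of which $\mu\ge A$ are live. To *wake* a bank is to send its members to $\{\mathsf L,\mathsf R,\mathsf G\}$. The dead members then sit on $\{\mathsf G\}$. A live member with imbalance $x$ sits on $\{\mathsf L,\mathsf R\}$ and satisfies
$$p(\mathsf R)-p(\mathsf L)=\tanh\frac{x}{2A}.\tag{1}$$
The adversary does not need to know which members are live.

A *source* is one of the following configurations, with all other contexts parked except the keepers:

- the empty source;
- a target pair, with $v$ sitting on $\{\mathsf L\}$ and $v'$ on $\{\mathsf R\}$;
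- an awake bank whose live imbalances have absolute value at most $A^{-9}$.

Let $u$ be the average of the loads of $\mathsf L$ and $\mathsf R$. In the three cases it equals $1$, $1+y/n$ and $1+\mu$. Let $\Delta_t=\widehat u_t(\mathsf R)-\widehat u_t(\mathsf L)$. By (1) and Lemma 5(a), both $|\Delta_t|$ and $|u_t(\mathsf R)-u_t(\mathsf L)|$ are $O(A^{-10}u)$.

**Lemma 7.** *Suppose that a source is in place and $|x_0|\le A^{-9}$. A fixed schedule of $O(A^{21})$ ticks, using $3r$ fresh components, produces a bank and leaves everything except the keepers parked. Each live member of this bank has imbalance*
$$x_0+\big(1\pm O(1/A)\big)\frac{Nu}{(u+1)^2}\,\Delta_t\pm O(A^{18}/n)\tag{2}$$
*for some round $t$ at which the source was in place.*

*Proof.* Divide the components into $r$ triples $(P,P',Q)$. The components $P$ will form the bank.

*Recording.* Keep the source in place for $r$ consecutive windows of $N$ ticks, one window per triple. During its window, charge $P$ and $P'$ on both $\mathsf L$ and $\mathsf R$. After the last window, park the source.

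Only parked contexts are charged in these windows. The actions can therefore be coupled with an i.i.d. sequence, except with probability $O(Te^{-A})$. In each window, the pull counts $N_{\mathsf L}$ and $N_{\mathsf R}$ are $(1\pm O(1/A))Nu$.

Call a window a *tie* if $N_{\mathsf L}=N_{\mathsf R}$. With probability at least $1/3$, the total $J=N_{\mathsf L}+N_{\mathsf R}$ is even and lies in $[Nu,3Nu]$. Given such a $J$, a tie has probability
$$\binom J{J/2}2^{-J}\big(1-O(A^{-20})\big)^{J/2}=\Omega(A^{-9/2}),$$
since $J=O(A^9)$. The expected number of ties is $\Omega(A^{3/2})$, so at least $A$ windows are ties by a Chernoff bound.

At most $r+1$ contexts contribute to the loads of $\mathsf L$ and $\mathsf R$, and their policies are fixed. By Lemma 5(c), the empirical loads change by $O(rN/n)$ within a window. This includes the change in the normalization $1/t$. There are $O(rN)$ pulls of these arms, so freezing the loads at the window's first round $t$ causes total error $O(A^{18}/n)$. The common imbalance of $P$ and $P'$ is thus
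$$x=x_0+\frac{N_{\mathsf L}-N_{\mathsf R}}{\widehat u_t(\mathsf L)+1}+\frac{N_{\mathsf R}\,\Delta_t}{(\widehat u_t(\mathsf L)+1)(\widehat u_t(\mathsf R)+1)}\pm O(A^{18}/n).$$

The third term is $O(A^{-7})$. After a tie, we obtain (2) and $|x|=O(A^{-7})$. Otherwise the second term has magnitude at least $(1-o(1))/r$, so $|x|\ge A^{-6}/2$.

*Testing.* Process the triples one at a time. Send $P'$ to $\{\mathsf L,\mathsf R\}$. These arms now have loads $2-\theta$ and $2+\theta$, where $\theta=\tanh(x/(2A))$. After a tie $|\theta|=O(A^{-8})$, and otherwise $|\theta|\ge A^{-7}/5$.

Charge $Q$ on $\mathsf L$ and $\mathsf R$ for $A^{15}$ ticks. We have $\psi(2-|\theta|)=\frac23-\frac{|\theta|}{3(3-|\theta|)}$ and $\iota A^{15/2}=o(A^8)$. By Lemma 6, the smaller of these two scores of $Q$ is

- at least $\frac23A^{15}-o(A^8)$ after a tie;
- at most $\frac23A^{15}-A^8/45+o(A^8)$ otherwise.

Park $P'$. Charge $Q$ on $\mathsf G$ for $\lceil10(\frac23A^{15}-A^8/90)\rceil$ ticks. Since $\psi(1/9)=1/10$, that score becomes $\frac23A^{15}-A^8/90\pm o(A^8)$. Now send $Q$ to $\{\mathsf L,\mathsf R,\mathsf G\}$. It sits on $\{\mathsf G\}$ after a tie and on $\{\mathsf L,\mathsf R\}$ otherwise.

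*Gating.* The load of $\mathsf G$ is now $19/9$ after a tie and $1/9$ otherwise. Charge $P$ on $\mathsf G$ for $3N$ ticks, and then park $Q$. The $\mathsf G$-score of $P$ is at least $2N$ after a tie and at most $0.31N$ otherwise. By Lemma 6, its $\mathsf L$- and $\mathsf R$-scores lie in $[0.49N,1.01N]$. So $P$ is live after a tie and dead otherwise.

Each triple takes $O(A^{15})$ ticks. ∎

### B.4 Amplification

Let $\rho_\star=N\iota\sqrt y/n$, which lies in $[A^{21}/n,A^{-40}]$.

**Lemma 8.** *Fix $\rho\in[A^{20}/n,A^{-40}]$ and suppose that $|x_0|\le\rho$. Assume one of the following.*

- *The source is empty. In this case put $s=x_0$.*
- *The source is a pair $(v,v')$ and $\rho=\rho_\star$. In this case put $s=x_0+\rho_\star(z(v')-z(v))/(4\iota)$.*

*There is a fixed schedule of at most $2W$ ticks that uses at most $A^7$ fresh components and leaves everything except the keepers parked. It contains an interval $I$ of $W$ ticks, the* readout, *during which the original source is parked and*
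$$V_{\mathsf R}(I)-V_{\mathsf L}(I)=\beta W\Gamma\big(s\pm O(\rho\iota/A)\big).\tag{3}$$
*Here $\beta\in[A^{-7}/2,1]$ is random, while $\Gamma$ is deterministic and satisfies $A^{-12}<\Gamma\rho\le A^{-10}$. Parked contexts may be charged on $\mathsf L$ and $\mathsf R$ during $I$.*

*Proof.* Lemma 5(a) gives $|s|\le2\rho$. Let $d$ be the largest integer with $A^{2d}\rho\le A^{-10}$, and set $\Gamma=A^{2d}$. Then $d\le\iota$.

Apply Lemma 7 to obtain bank $0$. For the empty source $\Delta_t=0$, and for a pair $\Delta_t=\sqrt y\,(z_t(v')-z_t(v))/n$. In both cases, (2) and Lemma 5(b) show that the live imbalances are $s\pm O(\rho/A)$.

For $j<d$, wake bank $j$ and apply Lemma 7 to obtain bank $j+1$. Suppose that the live imbalances of bank $j$ are $A^{2j}(s\pm e_j\rho)$ with $e_j\le1$. They are at most $3A^{-10}$ in magnitude, so this bank is a valid source. The main keeper contributes nothing to $\Delta_t$, whatever its empirical frequency. By (1) and Lemma 5(a),
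$$\Delta_t=\frac\mu A\,A^{2j}\big(s\pm(e_j+O(1/A))\rho\big).$$
Since $\mu\ge A$,
$$\frac{Nu}{(u+1)^2}\cdot\frac\mu A=A^2\,\frac{\mu(\mu+1)}{(\mu+2)^2}=A^2\big(1-O(1/A)\big).$$
The other two terms of (2) total at most $2\rho$. Hence we may take $e_{j+1}=e_j+O(1/A)$. By induction, the live imbalances of bank $d$ are $\Gamma(s\pm O(\rho\iota/A))$.

Wake bank $d$, let $I$ be the next $W$ ticks, and then park the bank. Throughout $I$,
$$\psi(u_t(\mathsf R))-\psi(u_t(\mathsf L))=\beta\Gamma\big(s\pm O(\rho\iota/A)\big),\qquad\beta=\frac\mu{A(\mu+2)^2}.$$
The bounds on $\beta$ follow from $A\le\mu\le r$. The error in Lemma 6 is $O(\iota A^{21})$. It is absorbed in (3) because $\beta W\Gamma\rho\ge A^{23}/2$.

The schedule uses $3r(d+1)\le A^7$ components and $W+O(\iota A^{21})$ ticks. ∎

### B.5 Calibration and Sorting

**Calibration.** The initial offset can be much larger than the signal from a target pair, so we first reduce it.

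Given a bound $|x_0|\le\rho$, run Lemma 8 with the empty source. During the readout, charge every fresh component on $\mathsf L$ and $\mathsf R$ at level $1/(W\Gamma)$. By (3), the new offset is
$$(1-\beta)x_0\pm O(\beta\rho\iota/A).$$
Its magnitude is at most $(1-A^{-7}/4)\rho$.

Start from $\rho=A^{-40}$, and repeat with these deterministic bounds until $\rho<A^{20}/n$. This takes at most $A^8$ repetitions. Each adds at most $1.01/\Gamma\le A^{-27}$ to a fresh score, so these scores stay within $1$ of $2A^2$. From now on, $|x_0|\le\rho_\star/A$.

**Sorting.** For each $i\le k$, send $v_i$ to $\{\mathsf L\}$ and $v_i'$ to $\{\mathsf R\}$, and run Lemma 8. During the readout, charge $v_i$ on both $\mathsf L$ and $\mathsf R$. Its scores before the readout are $O(A^2)$.

Suppose the pair is not ambiguous. Then $s$ has the sign of $z(v_i')-z(v_i)$, and $|s|\ge\rho_\star/(500\iota)$. This dominates the error in (3), because $A\ge\iota^3$. Hence $X(v_i,\mathsf R)-X(v_i,\mathsf L)$ has that same sign and magnitude at least $A^{22}$.

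After all pairs are processed, send every $v_i$ to $\{\mathsf L,\mathsf R\}$ and every $v_i'$ to $\{\mathsf G\}$. For an unambiguous pair, $v_i$ now sits on $\{\mathsf L\}$ if $z(v_i)<z(v_i')$, and on $\{\mathsf R\}$ otherwise.

The schedule so far takes $O((k+A^8)W)=O(n/A^5)$ ticks, which is $o(T_1)$ rounds.

### B.6 Combining the Pieces

From now on only $c^\star$ receives losses. Put $b=1/(A^{49}B)$.

As long as $p_{t,c^\star}(\mathsf L)\le e^{-A}$, only the main keeper and the targets $v_i$ contribute to the importance of $\mathsf L$. Lemma 5 then gives
$$\widehat f_t(\mathsf L)-f_t(\mathsf L)\le-\Big(\frac14-\frac1A\Big)\frac{k\sqrt y}T+o(\gamma)\le-\frac{\gamma A}5,\qquad f_t(\mathsf L)\le\gamma(A^{49}B+2).$$
No target contributes to the importance of $\mathsf O$, so its relative error is $O(\iota/\sqrt n)=o(b)$. Consequently,
$$\frac1{\widehat f_t(\mathsf L)+\gamma}\ge\frac{1+b}{f_t(\mathsf L)},\qquad\frac1{\widehat f_t(\mathsf O)+\gamma}\le\frac{1+b/4}{f_t(\mathsf O)+\gamma}.\tag{4}$$

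The adversary ends with two phases.

1. For $\lceil bT_1/16\rceil$ rounds, $c^\star$ has loss $1$ on $\mathsf L$ and $0$ elsewhere.
2. For $T_1$ rounds, $c^\star$ has loss $1-b/2$ on $\mathsf L$ and $1$ elsewhere.

Let $Z$ be the running sum of $\widehat\ell_{t,c^\star}(\mathsf L)-\widehat\ell_{t,c^\star}(\mathsf O)$ over these phases. Since $c^\star$ starts parked, $Z\ge0$ implies $p_{t,c^\star}(\mathsf L)\le e^{-A}$, and hence (4). The main keeper ensures $f_t(\mathsf L)\ge\gamma/2$. Also, $n\ge A^{110}B^2$ gives $\iota\sqrt{T_1/\gamma}+\iota^2/\gamma=o(bT_1)$.

In the first phase $Z$ cannot decrease. By (4) and Lemma 2, it ends at no less than $bT_1/16-o(bT_1)$. In the second phase, while $Z\ge0$, its increment is at least
$$\Big(1+\frac b4\Big)\left(\frac{\mathbf 1\{a_t=\mathsf L\}}{f_t(\mathsf L)}-\frac{\mathbf 1\{a_t=\mathsf O\}}{f_t(\mathsf O)+\gamma}\right).$$
This expression has nonnegative conditional mean. Its size and conditional variance are both $O(1/\gamma)$. By Lemma 2, its partial sums are at least $-o(bT_1)$. Thus $Z$ stays positive throughout.

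It follows that in at least $T_1/2$ rounds of the second phase, $c^\star$ arrives and the learner avoids $\mathsf L$. This phase contributes at least $bT_1/4$ to the regret. The first phase contributes at least $-\lceil bT_1/16\rceil$.

Before these phases, each context is charged for at most $A^{51}$ ticks. By a Chernoff bound, the arriving context has a nonzero loss in only $O(A^{51}/\gamma)=o(bT_1)$ of those rounds. Therefore
$$\operatorname{Reg}(\pi)\ge\frac{bT_1}8\ge\frac T{A^{53}B}=A^{-53}\min\{T,\gamma^{-2}\}.$$

Every duration and level above depends only on $T,A,\eta,\gamma$, so the adversary is oblivious. ∎

## C Detailed Proof of Theorem 2

### C.1 Proof of Lemma 1

Fix $t>m$, and put $j=t-1$ and $Y=(a_s,w_s)_{s<t}$. Since the losses are fixed, $p_1,\dots,p_t$ are functions of $Y$. Let $P$ be the joint law of $(c_1,\dots,c_j,Y)$. Define the one-step posteriors and the excess information by
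$$q_i(c)=\frac{\nu(c)\,p_{i,c}(a_i)}{f_i(a_i)},\qquad I_t=\mathbb E\,\mathrm{KL}\Big(P(c_1,\dots,c_j\in\cdot\mid Y)\,\Big\|\,\bigotimes_{i\le j}q_i\Big).$$

**The actions.** Let $\bar f=\frac1j\sum_i\mathbb E_{c\sim q_i}p_{t,c}$. Then $\bar f(a)=\mathbb E_{c\sim\nu}[p_{t,c}(a)h(c)]$, where
$$h(c)=\frac1j\sum_{i\le j}\frac{p_{i,c}(a_i)}{f_i(a_i)}.$$
Given the rounds before $i$, the action $a_i$ has law $f_i$. Each summand of $h(c)$ therefore has conditional mean $1$. By Cauchy–Schwarz and the orthogonality of martingale differences,
$$\mathbb E\sum_a\frac{(\bar f(a)-f_t(a))^2}{f_t(a)}\le\mathbb E\,\mathbb E_{c\sim\nu}(h(c)-1)^2\le\frac1{j^2}\sum_i\mathbb E\sum_a\frac{\mathbb E_{c\sim\nu}\,p_{i,c}(a)^2}{f_i(a)}\le\frac Kj.$$

**Change of measure.** Condition on $Y$. Under $\bigotimes_iq_i$, the vector $\widetilde f_t$ is an average of independent probability vectors, and its mean is $\bar f$. Lemmas 3(b) and 4 give
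$$j\,\mathbb E\,\mathrm{KL}(\widetilde f_t\|\bar f)\le I_t+K\log t.$$
The squared Hellinger distance is at most the KL divergence and at most the $\chi^2$-divergence. The triangle inequality now yields
$$(t-1)\,\mathbb ED_t\le2I_t+2K\iota.\tag{5}$$

**The weights.** Let $P^{(i)}$ be the law of the process in which the term $p_{s,c_i}(a_s)/s$ is deleted from $\widehat f_s(a_s)$ in every round $s\ge i$. For fixed $Y$, the joint density under $P^{(i)}$ depends on $c_i$ only through $\nu(c_i)p_{i,c_i}(a_i)$. So under $P^{(i)}$, the law of $c_i$ given $(c_{-i},Y)$ is exactly $q_i$. Lemma 3(a) and the chain rule give
$$I_t\le\sum_{i\le j}\mathrm{KL}(P\|P^{(i)}).$$

Write $S_s=s(\widehat f_s(a_s)+\gamma)$, which is at least $2$ for $s>m$. The two processes differ only in the mean of the Gaussian variable $\log w_s$. The shift has magnitude
$$-\log\big(1-p_{s,c_i}(a_s)/S_s\big)\le2p_{s,c_i}(a_s)/S_s.$$
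Since $\sum_{i\le s}p_{s,c_i}(a_s)^2\le S_s$, the chain rule over rounds gives
$$I_t\le\frac2{\sigma^2}\sum_{m<s<t}\mathbb E\frac1{S_s}.$$

If $\widetilde f_s(a)<f_s(a)/4$, then $f_s(a)\le4\big(\sqrt{f_s(a)}-\sqrt{\widetilde f_s(a)}\big)^2$. Separating these arms from the others, we get
$$\mathbb E\frac1{S_s}\le\mathbb E\sum_a\frac{f_s(a)}{(s-1)\widetilde f_s(a)+s\gamma}\le\frac{4K}{s-1}+\frac{4\,\mathbb ED_s}{s\gamma}.$$

Let $M=\max_{m<s\le T}(s-1)\mathbb ED_s$, which is finite. The last two displays give $I_t\le\frac8{\sigma^2}\big(K\iota+\frac M{m\gamma}\big)$. Substituting into (5) and maximizing over $t$,
$$M\le\frac{18K\iota}{\sigma^2}+\frac{16M}{\sigma^2m\gamma}\le\frac{18K\iota}{\sigma^2}+\frac M2.$$
This proves the lemma. ∎

### C.2 Upper Bounding the Three Terms

Fix $t>m$ and condition on the earlier rounds. For an arm $a$, abbreviate $f=f_t(a)$, $g=\widetilde f_t(a)$ and $d=(\sqrt f-\sqrt g)^2$.

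We have $|\widehat f_t(a)-g|\le1/t\le\gamma/2$ and $\mathbb E\xi_t=1$. Hence the conditional mean of $\widehat\ell_{t,c}(a)$ is $\kappa\,\ell_{t,c}(a)$, where
$$\frac f{g+2\gamma}\le\kappa\le\frac f{g+\gamma/2}.$$

**The term $\mathbf{bias}_2$.** Since $2\sqrt{dg}\le\gamma/2+2dg/\gamma$,
$$f\le g+2\sqrt{dg}+d\le(g+\gamma/2)(1+2d/\gamma).\tag{6}$$
Thus $\kappa\le1+2d/\gamma$, and round $t$ contributes at most $2D_t/\gamma$.

**The term $\mathbf{bias}_1$.** We have $f\max\{1-\kappa,0\}\le|g-f|+2\gamma$. Summing over arms, round $t$ contributes at most $2\sqrt{D_t}+2\gamma K\le D_t/\gamma+3\gamma K$.

**The term $\mathbf{ftrl}$.** The standard bound for exponential weights with nonnegative losses is
$$\mathbf{ftrl}\le\frac{\log K}\eta+\frac\eta2\sum_{t>m}\mathbb E_{c\sim\nu}\langle p_{t,c},\widehat\ell_{t,c}^{\,2}\rangle.$$
Use $\mathbb E\xi_t^2\le e$, inequality (6), $d\le1$ and $\eta\le2\gamma$. Round $t$ contributes at most
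$$\frac{e\eta}2\sum_a\frac{f^2}{(g+\gamma/2)^2}\le\frac{e\eta}2\Big(2K+\frac{8D_t}{\gamma^2}\Big)\le6\gamma K+\frac{22D_t}\gamma.$$

### C.3 Combining the Pieces

The warm-up costs at most $m$, so
$$\mathbb E\operatorname{Reg}(\pi)\le m+\frac{\log K}\eta+9\gamma KT+\frac{25}\gamma\sum_{t>m}\mathbb ED_t.$$
By Lemma 1, the last sum is at most $36K\iota^2/\sigma^2$. ∎

## D Detailed Proof of Corollary 1

We first give three simple instances. The comparator is always $\pi\equiv\mathsf L$.

**Small $\eta$.** Use one context, with loss $0$ on $\mathsf L$ and $1$ elsewhere. Each cumulative estimate before round $t$ has mean at most $t-1$. Jensen's inequality gives $\mathbb E\,p_t(\mathsf O)\ge e^{-\eta(t-1)}/4$. So the learner pays in a constant expected fraction of the first $\min\{T,\lceil1/\eta\rceil\}$ rounds. With constant probability, the regret is $\Omega(\min\{T,1/\eta\})$.

**Large $\gamma$.** Use one context. In the last $T'=\lfloor T/2\rfloor$ rounds, give $\mathsf L$ loss $1/2$ and the other arms loss $1$.

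Suppose the other arms have so far been pulled at most $\min\{1,\gamma\}T'/20$ times in these rounds. Each of their estimates is then at most $T'/(10(1+\gamma))$. After $T'/2$ of these rounds, the estimate of $\mathsf L$ is at least $T'/(5(1+\gamma))$, so $\mathsf L$ has probability at most $1/4$. By Azuma's inequality, the supposition fails by round $T$ with probability $1-o(1)$. The regret is then $\Omega(\min\{1,\gamma\}T)$.

**Very small $\gamma$.** Let $\Lambda=\iota^{331}$ and suppose that $\gamma\le\Lambda/T$. We show that the regret is $\widetilde\Omega(T)$ with constant probability. By the first instance, we may assume $\eta\ge\Lambda^2/T$.

Use two contexts $c^\star$ and $v$, with $\nu(v)=\Lambda^2/T$. The context $v$ never has a loss, so it plays uniformly. Let $b=D/\Lambda$ for a large constant $D$.

Give zero losses for $\lceil T/2\rceil$ rounds. By the central limit theorem, with constant probability $v$ arrives at most $\Lambda^2/2-10D\Lambda$ times in these rounds. Condition on this event. By Kolmogorov's inequality, with probability at least $0.9$ we have $\widehat\nu_t(v)/4+\gamma\le(1-2b)\nu(v)/4$ in all later rounds.

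Now run the two phases of B.6 with this $b$, for $\lceil bT/32\rceil$ and $\lfloor T/4\rfloor$ rounds respectively. We have $\widehat f_t(\mathsf L)+\gamma\le2f_t(\mathsf L)$ and $f_t(\mathsf L)\ge\nu(v)/4$. By Chebyshev's inequality, with probability $1-o(1)$ the first phase gives $c^\star$ an estimated loss of at least $bT/80$ on $\mathsf L$.

Write $\widehat L$ for the cumulative estimates of $c^\star$, and let
$$Z=\widehat L(\mathsf L)+\frac1\eta\log\sum_{a\ne\mathsf L}e^{-\eta\widehat L(a)}.$$
While $Z\ge bT/160$, the probability $p_{t,c^\star}(\mathsf L)\le e^{-\eta Z}$ is smaller than every power of $1/T$. In each such round of the second phase:

- the first term of $Z$ grows by at least $(1+b/4)\mathbf 1\{a_t=\mathsf L\}/f_t(\mathsf L)$;
- by convexity, the second term falls by at most $1/\big(\widehat\nu_t(c^\star)(1-p_{t,c^\star}(\mathsf L))\big)\le1+b/4$.

Over this phase, the martingale $\sum_t(\mathbf 1\{a_t=\mathsf L\}/f_t(\mathsf L)-1)$ has variance at most $T^2/\Lambda^2$. It stays within $4T/\Lambda$ of zero with probability at least $15/16$. For large $D$, this keeps $Z$ above $bT/160$. The regret is then at least $(1-o(1))bT/8-\lceil bT/32\rceil=\Omega(T/\Lambda)$.

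**Combining the cases.** We may now assume $\gamma>\Lambda/T$. Set $A=\lceil\max\{\iota^3,\gamma/\eta\}\rceil$. Either $A=\lceil\iota^3\rceil$, in which case $\gamma\ge A^{110}/T$, or $\gamma>\eta$.

- In the first claim, $A$ is polylogarithmic and Theorem 1 applies.
- In the second claim, $A=\lceil\iota^3\rceil$. Use Theorem 1 if $\gamma\le(A^{110}T)^{-1/3}$, and the large-$\gamma$ instance otherwise.
- In the third claim, the first two instances suffice unless $\eta\ge T^{-0.501}$ and $\gamma\le T^{-0.499}$. In that case $A\le2T^{0.002}$, and Theorem 1 gives regret $\Omega(T^{0.89})$. ∎
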